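# Step Sizes of an Alternating Direction Method for Structured Variational Inequalities: The Effect of the Final Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu's alternating direction method computes a residual by one Gauss–Seidel sweep with parameter $\beta$, moves along a direction $-d(u,\beta)$, and ends with a projection. It converges for $\beta<2/(2L+M)$, where $L>0$ is a Lipschitz constant of the monotone mapping and $M$ bounds the norm of the constraint matrix. We ask for which $\beta$ some constant step length along $-d(u,\beta)$ gives convergence on all solvable problems with these bounds, in all dimensions. The answer depends on the final projection. With it, and with arbitrary closed convex sets, the exact range is $\beta<2/(L+\sqrt{L^2+M^2})$. Without it, the supremum of the range is asymptotic to $\sqrt{2/(LM)}$ as $M/L\to\infty$. With it, but with a box as the primal set, the supremum again has order $1/\sqrt{LM}$. We also show that the final projection can turn a convergent iteration into a periodic one, even for a linear program over a polytope.

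**Keywords.** Variational inequalities; Alternating direction method; Step size; Projection; Periodic orbit.

**AMS Subject Classification:** 90C25, 90C33, 65K15

## 1 Introduction

Let $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ be nonempty closed convex sets, let $A\in\mathbb R^{m\times n}$ satisfy $\|A\|\le M$, let $b\in\mathbb R^m$, and let $f:\mathbb R^n\to\mathbb R^n$ be monotone and $L$-Lipschitz. We study the problem VI$(F,\mathcal U)$ of finding $u^*\in\mathcal U$ with

$$\langle u-u^*,F(u^*)\rangle\ge0\quad\forall u\in\mathcal U,\tag{1}$$

where

$$u=\begin{pmatrix}x\\y\end{pmatrix},\qquad F(u)=\begin{pmatrix}f(x)-A^\top y\\Ax-b\end{pmatrix},\qquad\mathcal U=\mathcal X\times\mathcal Y.$$

For $\mathcal Y=\mathbb R^m$ or $\mathbb R^m_+$, this is the multiplier form of a variational inequality with linear equality or inequality constraints.

The alternating direction method of Gabay and Mercier [1] solves a subproblem in every iteration. He and Zhou [2] and Han [3] replaced the subproblems by projections. In this line of work, Liu [4] introduced the sweep

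$$p=P_{\mathcal X}[x-\beta(f(x)-A^\top y)],\qquad q=P_{\mathcal Y}[y-\beta(Ap-b)],\tag{2}$$

the residual $r(u,\beta)=(r_1,r_2)=(x-p,\,y-q)$, and the direction

$$d(u,\beta)=\begin{pmatrix}r_1+\beta A^\top r_2-\beta f(x)+\beta f(p)\\ r_2\end{pmatrix}.\tag{3}$$

Liu's method moves along $-d(u,\beta)$ and projects the result onto $\mathcal U$. Its convergence is proved for $\beta<2/(2L+M)$.

This construction belongs to the projection and contraction methods of Solodov and Tseng [5] and He [6], which were generalized by Latafat and Patrinos [7] and Giselsson [8]. The theory in [8] applies to (3) when the mapping $(x,y)\mapsto(x-\beta f(x)+\beta A^\top y,\,y)$ is strongly monotone. In terms of $L$ and $M$, this gives the condition

$$\beta L+\tfrac14\beta^2M^2<1.\tag{4}$$

Related methods have similar restrictions. With equal primal and dual steps, Roldán's method [9] is proved to converge for $\beta^2(L^2+M^2)<1$. For constant $f$, the iteration $u\mapsto u-d(u,\beta)$ is the Chambolle–Pock method [10] in the variables $(p,y)$, whose sharp condition is $\beta^2M^2<4/3$ [11, 12]. All these ranges have order $1/M$ when $M$ is large.

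However, (3) is triangular. If $\beta L<1$, then $d(u,\beta)=0$ forces $r_2=0$ and then $r_1=0$, whatever $A$ is. It is therefore natural to ask whether $-d(u,\beta)$ still leads to a solution when (4) fails. The step length of [4] is not positive in that case, so we use a constant step length $\alpha$, which may depend on $\beta$, $L$ and $M$ but not on the problem. For $L,M>0$ we prove the following.

- With the final projection and arbitrary $\mathcal X$, a suitable $\alpha$ exists if and only if (4) holds.
- Without the final projection, a suitable $\alpha$ exists if $12\beta L+\frac14\beta^4L^2M^2<1$, and none exists if $\beta^2L(M-L)>2$. Both bounds on $\beta$ are asymptotic to $\sqrt{2/(LM)}$ as $M/L\to\infty$.
- With the final projection and a box $\mathcal X$, the preceding two conditions hold with $\frac12$ in place of $\frac14$. Boxes and orthants are the examples of simple sets named in [4].

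The bound in [4] is the reciprocal of the arithmetic mean of $2L$ and $M$. In the last two settings, the true order for large $M/L$ is that of the geometric mean. A proof based on decrease of the Euclidean distance cannot distinguish the three settings, because a projection onto $\mathcal U$ never increases the distance to a solution. To our knowledge, neither the range of order $1/\sqrt{LM}$ nor the loss of convergence caused by the projection has been observed for this direction.

Our proofs borrow several ideas. Inequalities between consecutive iterates are used as in [11, 12], and the way we combine them was suggested by the Popov and Zames–Falb multipliers of control theory [13]. Our Lyapunov function contains Fukushima's regularized gap function [14]. Goujaud, Taylor and Dieuleveut [15] built cycles of the heavy-ball method from roots of unity and a convex hull, and our first construction uses the same device.

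Section 2 fixes the notation. Section 3 proves convergence. Section 4 constructs the periodic orbits and derives the step size ranges, and Section 5 concludes.

## 2 Preliminaries

For a closed convex set $\mathcal K$ and $p\in\mathcal K$, the normal cone is

$$N_{\mathcal K}(p)=\{\xi:\langle\xi,z-p\rangle\le0\ \ \forall z\in\mathcal K\}.$$

The mapping $N_{\mathcal K}$ is monotone, and $p=P_{\mathcal K}[z]$ if and only if $z-p\in N_{\mathcal K}(p)$. Hence the zeros of the continuous mapping $r(\cdot,\beta)$ are exactly the solutions of (1). A *box* is a product of closed intervals, bounded or not.

Given $\alpha>0$ and a sequence $h=(h^k)$, we omit the index and write

$$h^+=h^{k+1},\qquad \dot h=Dh=(h^{k+1}-h^k)/\alpha.$$

For $\alpha\le1$ we also put $[h]=(\|h\|^2+(1-\alpha)\|\dot h\|^2)^{1/2}$.

**Lemma 2.1.** For $0<\alpha\le1$ and any sequences $h,h'$,

$$D\langle h,h'\rangle=\langle\dot h,h'\rangle+\langle h,\dot h'\rangle+\alpha\langle\dot h,\dot h'\rangle,\tag{5}$$

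$$\|h+\dot h\|^2=[h]^2+D\|h\|^2,\qquad\|h-(1-\alpha)\dot h\|^2=[h]^2-(1-\alpha)D\|h\|^2.\tag{6}$$

**Proof.** Substituting $h^+=h+\alpha\dot h$, and likewise for $h'$, gives (5). In particular, $2\langle h,\dot h\rangle=D\|h\|^2-\alpha\|\dot h\|^2$, which gives (6). ∎

**Assumptions.** The numbers $L\ge0$ and $M>0$ are given, and every problem considered has the following properties.

- The mapping $f$ is monotone and $L$-Lipschitz on $\mathbb R^n$, and $\|A\|\le M$.
- The sets $\mathcal X$ and $\mathcal Y$ are closed and convex, and VI$(F,\mathcal U)$ has a solution.

We use the abbreviations

$$g=\beta f,\qquad B=\beta A,\qquad\ell=\beta L,\qquad a=\beta M,\qquad\sigma=1-\alpha/2,$$

and, with $p$ and $q$ from (2),

$$w=q-y,\qquad e=g(x)-g(p),$$

$$\xi=x-g(x)+B^\top y-p\in N_{\mathcal X}(p),\qquad\eta=\beta b-Bp-w\in N_{\mathcal Y}(q).\tag{7}$$

Then

$$d(u,\beta)=(r_1-e-B^\top w,\,-w)=\beta F(p,q)+(\xi,\eta).\tag{8}$$

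## 3 Main results

We compare the following two iterations.

**Algorithm 3.1 (with the final projection).**

Step 0: Fix $\alpha,\beta>0$ and $u^0\in\mathcal U$, and let $k=0$.

Step 1: Compute $d(u^k,\beta)$ from (2) and (3).

Step 2: Let $u^{k+1}=P_{\mathcal U}[u^k-\alpha d(u^k,\beta)]$. Increase $k$ by one and return to Step 1.

**Algorithm 3.2 (without the final projection).** This is Algorithm 3.1 with $u^{k+1}=u^k-\alpha d(u^k,\beta)$ in Step 2.

**Definition 3.1.** A number $\beta>0$ is *admissible* for an algorithm on a class of problems if there is an $\alpha>0$ such that the iterates converge to a solution for every problem in the class and every $u^0\in\mathcal U$. Unless stated otherwise, the class consists of all problems, of all dimensions, that satisfy the Assumptions.

The first lemma is the known contraction argument [4, 8].

**Lemma 3.1.** If $\ell+a^2/4<1$, then $\beta$ is admissible for both algorithms.

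**Proof.** Let $u^*$ be a solution. By (8) and the monotonicity of $F$, we have $\langle(p,q)-u^*,d\rangle\ge0$. Hence

$$\langle u-u^*,d\rangle\ge\langle r,d\rangle\ge(1-\ell)\|r_1\|^2-a\|r_1\|\|r_2\|+\|r_2\|^2\ge\tau\|r\|^2,$$

where $\tau>0$ depends only on $\ell$ and $a$. Also $\|d\|\le(1+\ell+a)\|r\|$. With $\alpha=\tau/(1+\ell+a)^2$, both algorithms satisfy

$$\|u^+-u^*\|^2\le\|u-u^*\|^2-\alpha\tau\|r\|^2.$$

So the iterates are bounded, $r\to0$, and every cluster point is a solution. Taking a cluster point as $u^*$ proves convergence. ∎

To go beyond Lemma 3.1, we follow the sequence $p^k$. If $\alpha\le1$ or $\mathcal Y=\mathbb R^m$, then $y+\alpha w\in\mathcal Y$ whenever $y\in\mathcal Y$. Both algorithms then take the form

$$\dot y=w,\qquad\dot x=-r_1+e+B^\top w-\nu,\tag{9}$$

with $\nu\in N_{\mathcal X}(x^+)$ in Algorithm 3.1 and $\nu=0$ in Algorithm 3.2.

Fix a solution $u^*$, and replace $\mathcal X$, $\mathcal Y$, $f$, $b$ by $\mathcal X-x^*$, $\mathcal Y-y^*$, $f(\cdot+x^*)-A^\top y^*$, $b-Ax^*$. This only translates the iterates. In the rest of this section we therefore assume that $u^*=0$, which means that $0\in\mathcal U$ and

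$$\langle g(0),z\rangle\ge0\quad\forall z\in\mathcal X,\qquad\langle b,z\rangle\le0\quad\forall z\in\mathcal Y.\tag{10}$$

Define

$$G=\max_{z\in\mathcal Y}\left\{\langle\beta b-Bp,z-y\rangle-\tfrac12\|z-y\|^2\right\}=\tfrac12\|w\|^2+\langle\eta,w\rangle,$$

where the maximum is attained at $z=q$, and let

$$V=\tfrac12\|u\|^2-\tfrac12\|r_1\|^2+2\sigma^2G,\qquad v=w-\tfrac\alpha2B\dot p,\qquad\theta=1-(1-\sigma^2)a^2.$$

**Lemma 3.2.** For $0<\alpha\le1$, both algorithms satisfy

$$DV+\sigma\theta\|\dot p\|^2+\sigma\|v\|^2+\langle p,\xi\rangle+\langle p+\dot p,\nu\rangle\le\langle\dot p,\,e-(1-\alpha)\dot e\rangle\tag{11}$$

and

$$V\ge\tfrac\theta2\|p\|^2+\langle p,e\rangle+\tfrac{\sigma^2}4\|y\|^2.\tag{12}$$

**Proof.** Put $\zeta=\xi+g(p)=r_1-e+B^\top y$. Monotonicity and (10) give

$$\langle p,\zeta\rangle\ge\langle p,\xi\rangle\ge0,\qquad\langle\dot p,\dot\zeta\rangle\ge0.\tag{13}$$

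Since $x=p+r_1$, we can write

$$V=\tfrac12\|p\|^2+\tfrac12\|y\|^2+\langle p,\zeta+e\rangle-\langle Bp,y\rangle+2\sigma^2G.\tag{14}$$

By (9), $r_1+\dot r_1=e+B^\top w-\dot p-\nu$, and therefore

$$\zeta+\dot\zeta+\dot p+\dot e+\nu=B^\top(y+2w).$$

We take the inner product of this identity with $p+\dot p$. By (5),

$$\begin{aligned}
\langle p+\dot p,\zeta+\dot\zeta\rangle&=\langle p,\zeta\rangle+D\langle p,\zeta\rangle+(1-\alpha)\langle\dot p,\dot\zeta\rangle,\\
\langle p+\dot p,\dot p\rangle&=\tfrac12D\|p\|^2+\sigma\|\dot p\|^2,\\
\langle p+\dot p,\dot e\rangle&=D\langle p,e\rangle-\langle\dot p,e-(1-\alpha)\dot e\rangle,\\
\langle B(p+\dot p),y+2w\rangle&=\langle Bp,q\rangle+D\langle Bp,y\rangle+2\sigma\langle B\dot p,w\rangle.
\end{aligned}$$

Moreover, (7) and (10) give

$$\langle Bp,q\rangle=\langle\beta b-\eta-w,q\rangle\le-\langle w,y+w\rangle=-\tfrac12D\|y\|^2-\sigma\|w\|^2.$$

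Combining these relations with (13) and (14), we obtain

$$\begin{aligned}
&D(V-2\sigma^2G)+\sigma\left(\|\dot p\|^2+\|w\|^2-2\langle B\dot p,w\rangle\right)\\
&\qquad+\langle p,\xi\rangle+\langle p+\dot p,\nu\rangle\le\langle\dot p,e-(1-\alpha)\dot e\rangle.
\end{aligned}\tag{15}$$

The gap function absorbs the cross term in (15). We have $\dot w+\dot\eta=-B\dot p$, and

$$\langle\eta,\dot w\rangle=\alpha^{-1}\langle\eta,q^+-q\rangle+\langle\eta,y-q\rangle\le0$$

because $q^+,y\in\mathcal Y$. Thus (5) gives

$$DG=\langle w,\dot w+\dot\eta\rangle+\tfrac\alpha2\|\dot w+\dot\eta\|^2-\tfrac\alpha2\|\dot\eta\|^2+\langle\eta,\dot w\rangle\le-\langle v,B\dot p\rangle.$$

Consequently,

$$\begin{aligned}
\|w\|^2-2\langle B\dot p,w\rangle&=\|v\|^2-2\sigma\langle v,B\dot p\rangle-(1-\sigma^2)\|B\dot p\|^2\\
&\ge\|v\|^2+2\sigma DG-(1-\theta)\|\dot p\|^2.
\end{aligned}$$

Substitution into (15) proves (11).

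For (12), the choice $z=y/2\in\mathcal Y$ and (10) give $G\ge\frac12\langle Bp,y\rangle-\frac18\|y\|^2$. By (13) and (14),

$$V\ge\tfrac12\|p\|^2+\langle p,e\rangle+\left(\tfrac12-\tfrac{\sigma^2}4\right)\|y\|^2-(1-\sigma^2)\langle Bp,y\rangle.$$

Now use $2\langle Bp,y\rangle\le a^2\|p\|^2+\|y\|^2$. ∎

The final projection enters (11) through $\langle p+\dot p,\nu\rangle$, which can be negative. On a box, this term can be controlled one coordinate at a time.

**Lemma 3.3.** Let $\mathcal X$ be a box, let $0<\alpha\le1$, and put $E=e+D(g(x))$. Along Algorithm 3.1 there is a real sequence $K$ with $0\le K\le\langle p,\xi\rangle$ and

$$\langle p,\xi\rangle+\langle p+\dot p,\nu\rangle\ge DK-\tfrac14\|E\|^2.\tag{16}$$

**Proof.** Since $\xi+p-2x=B^\top y-g(x)-x$, equation (9) gives

$$\nu=D(\xi-2x)+p+\dot p-x+E.\tag{17}$$

Fix one coordinate, with interval $[x_{\min},x_{\max}]\ni0$, and omit its index. Let $\hat\xi$ be the point of $[2(x-x_{\max}),\,2(x-x_{\min})]$ nearest to $\xi$, and put $\kappa=\xi-\hat\xi$. This interval contains $0$, so $\hat\xi$ and $\kappa$ both lie between $0$ and $\xi$. In particular, both are normal to $[x_{\min},x_{\max}]$ at $p$, and $p\hat\xi,\,p\kappa\in[0,p\xi]$.

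With $t=p+\dot p$, it suffices to prove

$$p\xi+t\nu\ge D(p\kappa)-E^2/4,\tag{18}$$

since we can then take $K$ to be the sum of $p\kappa$ over all coordinates.

By (5) and normality,

$$t\dot\kappa-D(p\kappa)=(1-\alpha)\dot p\dot\kappa-\dot p\kappa\ge0.\tag{19}$$

This proves (18) for $t=0$. By reflecting the coordinate, we may assume $t>0$. Then $p^+=(1-\alpha)p+\alpha t>x_{\min}$, so $\xi^+$, $\hat\xi^+$ and $\kappa^+$ are nonnegative. If $\kappa^+=0$ and $\nu\ge0$, then $p\xi+t\nu\ge0\ge D(p\kappa)$, and (18) holds.

In the remaining cases, $x_{\min}$ is finite and $\hat\xi^+=2(x^+-x_{\min})$. For $\kappa^+>0$ this follows from the definition. For $\nu<0$ we have $x^+=x_{\min}$, and both sides vanish. Since $\hat\xi\le2(x-x_{\min})$, $\alpha\le1$ and $x_{\min}\le0$, it follows that

$$D(\hat\xi-2x)=\frac{2(x-x_{\min})-\hat\xi}{\alpha}\ge2(x-x_{\min})-\hat\xi\ge x-\hat\xi.$$

Hence (17) gives $\nu\ge\dot\kappa+t+E-\hat\xi$. Also $t\hat\xi\le p\hat\xi\le p\xi$, because $\dot p\hat\xi\le0$. Using (19), we conclude that

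$$p\xi+t\nu\ge D(p\kappa)+t(t+E)\ge D(p\kappa)-E^2/4.\qquad∎$$

The next lemma bounds the error $e$. In this bound, $a$ appears only through the product $\ell a=\beta^2LM$.

**Lemma 3.4.** Suppose that $0<\alpha\le1$, $\alpha a^2\le2$ and $\lambda:=1-3\ell>0$. Then both algorithms satisfy

$$\|r_1+\dot r_1\|\le\|e\|+2\|\dot p\|+a\|v\|,\tag{20}$$

$$\lambda[e]^2+\ell^2D\|r_1\|^2\le4\ell\|\dot p\|^2+\frac{\ell^2a^2}{\lambda}\|v\|^2.\tag{21}$$

**Proof.** In both algorithms,

$$\langle r_1+\dot x,\nu\rangle=\langle x^+-p,\nu\rangle+(\alpha^{-1}-1)\langle x^+-x,\nu\rangle\ge0.$$

Therefore

$$\|r_1+\dot x\|\le\|r_1+\dot x+\nu\|=\|e+B^\top w\|\le\|e\|+a\|v\|+\|\dot p\|,$$

and (20) follows. Multiply (20) by $\ell$ and apply the convexity of the square with weights $\ell$, $2\ell$, $\lambda$. By (6) and $\|e\|\le[e]$, this gives

$$\ell^2[r_1]^2+\ell^2D\|r_1\|^2\le\ell[e]^2+2\ell\|\dot p\|^2+\frac{\ell^2a^2}\lambda\|v\|^2.$$

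On the other hand, $\|e\|\le\ell\|r_1\|$ and $\|\dot e\|\le\ell\|\dot x\|+\ell\|\dot p\|\le\ell\|\dot r_1\|+2\ell\|\dot p\|$. Thus $[e]\le\ell[r_1]+2\ell\|\dot p\|$. Convexity with weights $1-2\ell$ and $2\ell$ gives

$$(1-2\ell)[e]^2\le\ell^2[r_1]^2+2\ell\|\dot p\|^2.$$

The sum of the last two displayed inequalities is (21). ∎

**Theorem 3.1.** Consider either Algorithm 3.2, with $c=1$, or Algorithm 3.1 on a problem where $\mathcal X$ is a box, with $c=2$. If

$$12\beta L+\frac c4\beta^4L^2M^2+2\alpha(1+\beta^2M^2)\le1,\tag{22}$$

then $\sum_k\|r(u^k,\beta)\|^2<\infty$ and $u^k$ converges to a solution of VI$(F,\mathcal U)$.

**Proof.** Put $\delta=\alpha(1+a^2)$, $\lambda=1-3\ell$ and $\mu=1-6\ell-\delta$. By (22), we have $\delta\le\frac12$, $\lambda\ge\frac34$ and $\frac12\le\mu<1$, so the preceding lemmas apply. Young's inequality and (6) give

$$\langle\dot p,e-(1-\alpha)\dot e\rangle\le\mu\|\dot p\|^2+\frac1{4\mu}\left([e]^2-(1-\alpha)D\|e\|^2\right).$$

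For $c=1$, we have $\nu=0$, we discard $\langle p,\xi\rangle\ge0$ in (11), and we set $K=0$. For $c=2$, we use (16). Since $E=e+\dot e+D(g(p))$ and $1-\mu>6\ell$,

$$\tfrac14\|E\|^2\le\frac{\|e+\dot e\|^2}{4\mu}+\frac{\ell^2\|\dot p\|^2}{4(1-\mu)}\le\frac1{4\mu}\left([e]^2+D\|e\|^2\right)+\frac\ell{24}\|\dot p\|^2.$$

In either case, the total coefficient of $[e]^2$ is $c/(4\mu)$, and we eliminate this term by (21). For

$$W=V+K+\frac{2-\alpha-c}{4\mu}\|e\|^2+\frac{c\ell^2}{4\mu\lambda}\|r_1\|^2,$$

inequality (11) becomes

$$DW+\left(\sigma\theta-\mu-\frac\ell{24}-\frac{c\ell}{\mu\lambda}\right)\|\dot p\|^2+\left(\sigma-\frac{c\ell^2a^2}{4\mu\lambda^2}\right)\|v\|^2\le0.$$

Both coefficients are at least $\alpha/2$. For the first one,

$$\sigma\theta\ge\left(1-\tfrac\alpha2\right)(1-\alpha a^2)\ge1-\delta+\tfrac\alpha2,\qquad\mu+\frac\ell{24}+\frac{c\ell}{\mu\lambda}\le\mu+6\ell=1-\delta.$$

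For the second one, (22) gives

$$\tfrac c4\ell^2a^2\le1-12\ell-2\delta\le\mu\lambda^2(1-\delta)\le\mu\lambda^2\left(\sigma-\tfrac\alpha2\right).$$

Therefore

$$DW+\tfrac\alpha2\left(\|\dot p\|^2+\|v\|^2\right)\le0.\tag{23}$$

Since $\ell^2\|r_1\|^2/\lambda\ge\|e\|^2$, inequality (12) gives

$$W\ge V+\frac\sigma{2\mu}\|e\|^2\ge\frac{\sigma\theta-\mu}{2\sigma}\|p\|^2+\frac{\sigma^2}4\|y\|^2,\tag{24}$$

and $\sigma\theta>\mu$. Hence $p$ and $y$ are bounded, and $\dot p$, $v$ and $w$ are square summable. By (20),

$$\|r_1^+\|=\|(1-\alpha)r_1+\alpha(r_1+\dot r_1)\|\le(1-\alpha+\alpha\ell)\|r_1\|+\alpha\left(2\|\dot p\|+a\|v\|\right).$$

As $\ell<1$, the sequence $r_1$ is square summable too. So $u^k$ is bounded, and every cluster point is a solution.

Finally, apply the argument with a cluster point as the solution $u^*=0$. Along a subsequence we have $u^k\to0$ and $p^k\to0$, while $\xi^k$ and $\eta^k$ stay bounded. Thus $G^k$, $K^k$ and $W^k$ tend to $0$ along this subsequence. By (23), the whole sequence $W^k$ tends to $0$. Now (24) and $r_1\to0$ give $u^k\to0$. ∎

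## 4 Examples of nonconvergence and the step size ranges

All examples in this section have an affine mapping $f$ and $\mathcal Y=\mathbb R^m$. The first one excludes long steps.

**Example 4.1.** Let $\mathcal X=\mathcal Y=\mathbb R$, $f=0$, $b=0$ and $B=a_0\in(0,a]$. The only solution is $0$, and both algorithms read $u^+=(I-\alpha H)u$, where

$$H=\begin{pmatrix}a_0^2&a_0^3-a_0\\a_0&a_0^2\end{pmatrix}.$$

We have

$$\det(I-\alpha H)=1-\alpha(2-\alpha)a_0^2,\qquad\det(2I-\alpha H)=4-\alpha(4-\alpha)a_0^2.$$

The first formula shows that convergence fails from some starting point if $\alpha\ge2$. The second shows that, if $\alpha(4-\alpha)a^2\ge4$, then $I-\alpha H$ has the eigenvalue $-1$ for a suitable $a_0$.

For the other examples, we identify $\mathbb C$ with $\mathbb R^2$, with inner product $\operatorname{Re}(z\overline{z'})$. If $z=\exp(i\omega)$, then $D$ acts on the sequence $z^k$ as multiplication by $s=(z-1)/\alpha$, and

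$$\operatorname{Re}(1/s)=-\alpha/2,\qquad\bar s=-\bar zs,\qquad s/|s|\to i\ \text{ as }\omega\downarrow0.\tag{25}$$

We also use

$$\Phi(t)=\sum_{j=1}^{J-1}(1-j/J)\cos jt.$$

The function $1+2\Phi$ is the nonnegative Fejér kernel, so

$$-\tfrac12\le\Phi(t)\le\Phi(0)=\tfrac{J-1}2.\tag{26}$$

**Theorem 4.1.** Let $0\le\ell<1$ and $0<\alpha<2$. Put $\sigma_0=\sigma$ if $\ell>0$, and $\sigma_0=2\sigma$ if $\ell=0$. If $a^2>4\sigma_0(1-\ell)$, then Algorithm 3.1 has a nonconstant periodic orbit on a problem that satisfies the Assumptions and in which $\mathcal X$ is a polytope.

**Proof.** We first construct periodic sequences and define $\xi$ and $\nu$ by the equations in (7) and (9). We then choose $\mathcal X$ so that these vectors are normal to it. Take $b=0$, fix $\varepsilon>0$ with $4\sigma_0(1+\varepsilon)(1-\ell)<a^2$, and put $\rho=\sqrt{\sigma_0(1+\varepsilon)/(1-\ell)}$.

*One frequency.* Let $\omega>0$ be small. For $x\in\mathbb C^2$ and $y\in\mathbb C$, define

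$$g(x)=(i\ell x_1,\ \ell x_2),\qquad B^\top y=(\sqrt h\,y,\ a_2y),$$

where $h>0$ and $a_2\in\mathbb C$ are chosen below. The mapping $g$ is monotone and $\ell$-Lipschitz. Consider the sequences obtained by multiplying the following amplitudes by $z^k$:

$$p=(1,0),\qquad y=-\frac{\sqrt h}s,\qquad x=(x_1,x_2)=\left(\frac{1+h/s}{1-i\ell},\ \rho\sqrt h\right).$$

They satisfy $\dot y=w=-Bp$. Equations (7) and (9) give the amplitudes

$$\xi_1=0,\qquad\nu_1=-i\ell-h(1+1/s)-sx_1,\qquad\nu_2=-\sqrt h\left((1-\ell+s)\rho+a_2\right).$$

We choose $h$ to make $\nu_1$ real. If $\ell=0$, take $h=|s|^2$. Then $x_1=1+\bar s$ and $\nu_1=-2\sigma h$. If $\ell>0$, take

$$h=\frac{\ell+\operatorname{Im}\big(s/(1-i\ell)\big)}{-\operatorname{Im}(1/s)-\ell/(1+\ell^2)}.$$

In this case (25) gives $h/|s|\to\ell$ and $s/h\to i/\ell$ as $\omega\downarrow0$. Hence $x_1\to1$ and $\nu_1/h=-\sigma-\operatorname{Re}(sx_1/h)\to-\sigma$. In both cases, $h>0$ for small $\omega$, and

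$$h\to0,\qquad x_1\to1,\qquad\nu_1/h\to-\sigma_0.$$

Now take

$$a_2=\frac{\nu_1}h\cdot\frac{\bar x_1+\varepsilon z}\rho-(1-\ell+s)\rho,$$

which is equivalent to

$$\nu_1\bar x_1+\nu_2\bar x_2=-\varepsilon\nu_1z.\tag{27}$$

Then $\|B\|^2=h+|a_2|^2\to4\sigma_0(1+\varepsilon)(1-\ell)$. So $\|B\|\le a$ and $\nu_1<0$ for all small $\omega$.

*Many frequencies.* Fix $J$ with $\varepsilon(J-1)\ge3$. For a large integer $N$, take the direct sum of the blocks with frequencies $2\pi j/N$, $1\le j<J$. Multiply the sequences of block $j$ by $\sqrt{(1-j/J)/|\nu_1|}$, where $\nu_1$ is the amplitude of that block. All sequences have period $N$. By (27), for all $k$ and $k'$,

$$\langle\nu^k,x^{k'}\rangle=\varepsilon\Phi\!\left(\tfrac{2\pi(k+1-k')}N\right),\qquad\langle\nu^k,p^{k'}\rangle=-\Phi\!\left(\tfrac{2\pi(k-k')}N\right),\qquad\langle\xi^k,p^{k'}\rangle=0.$$

Let $C=1+\max_{k,k'}|\langle\xi^k,x^{k'}\rangle|$. Add one real primal coordinate in which $g$ is the constant $C$, the column of $B$ is zero, $x^k=1$ and $p^k=0$. In this coordinate, $\xi^k=1-C$ and $\nu^k=-1$.

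*The polytope.* Let $\mathcal X$ be the convex hull of the points $x^k$ and $p^k$ in the enlarged space. By (26) and the choice of $C$,

$$\langle\nu^k,x^{k'}-x^{k+1}\rangle\le0,\qquad\langle\nu^k,p^{k'}-x^{k+1}\rangle\le\tfrac12-\tfrac{\varepsilon(J-1)}2+1\le0,$$

$$\langle\xi^k,x^{k'}-p^k\rangle\le0,\qquad\langle\xi^k,p^{k'}-p^k\rangle=0.$$

Hence $\xi^k\in N_{\mathcal X}(p^k)$ and $\nu^k\in N_{\mathcal X}(x^{k+1})$, so $(x^k,y^k)$ is an orbit of Algorithm 3.1. The mean of the points $p^k$ over a period is $0$, so $0\in\mathcal X$. The added coordinate is nonnegative on $\mathcal X$, so (10) holds and $u^*=0$ is a solution. ∎

**Remark 4.1.** Take $L=0$, $\beta M=3$ and $\alpha=1/20$. Theorem 4.1 gives a linear program over a polytope on which Algorithm 3.1 cycles. Condition (22) holds, so Algorithm 3.2 converges on the same problem, with the same parameters and the same starting point.

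The next construction shows that Theorem 3.1 needs a bound on $\beta^2LM$.

**Theorem 4.2.** Let $\ell>0$, $0<\alpha\le1$ and $\ell a>2-\alpha+(1-\alpha)\ell^2$. Then each of Algorithms 3.1 and 3.2 has a nonconstant periodic orbit on a problem that satisfies the Assumptions and has $\mathcal X=\mathbb R^n_+$.

**Proof.** We treat Algorithm 3.1 first.

*A wave that the projection changes little.* Consider the real trigonometric polynomials of degree less than $J$ with mean zero. Let $T\ne0$ maximize $\|T_+\|^2/\|T\|^2$ over this space, where $T_+=\max(T,0)$ and the norm is the normalized $L^2$ norm. Call the maximum $\chi$. As $J\to\infty$, we have $\|\Phi\|\to\infty$ while $\Phi\ge-\frac12$, so $\chi\to1$. Fix $J$ with

$$\frac{2-\alpha}{\ell\chi}+(1-\alpha)\ell<a.\tag{28}$$

At the maximizer, the first-order condition says that the orthogonal projection of $T_+$ onto the space is $\chi T$. Thus the Fourier coefficients satisfy $\widehat{T_+}(j)=\chi\widehat T(j)$ for $1\le j<J$. Let $\mathcal J$ be the set of those $j$ with $\widehat T(j)\ne0$.

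For $N>2J$, put $\omega=2\pi/N$, and let $(S_k)$ be the $N$-periodic solution of

$$S_{k+1}=\big((1-\alpha)S_k+\alpha T(k\omega)\big)_+.\tag{29}$$

It exists because each step is a contraction with factor $1-\alpha$. The $k$th step has the fixed point $T_+(k\omega)$, and hence

$$\max_k|S_k-T_+(k\omega)|\le\omega\|T'\|_\infty/\alpha.\tag{30}$$

Define $\tilde x^k,h^k\in\mathbb R^N$ by $\tilde x^k_t=S_{k+t}$ and $h^k_t=T((k+t)\omega)$ for $0\le t<N$. For $j\in\mathcal J$, put $z_j=\exp(ij\omega)$, $s_j=(z_j-1)/\alpha$ and

$$\Pi_j\tilde x=\sqrt{2/N}\,\sum_{t=0}^{N-1}\tilde x_t\bar z_j^{\,t}.$$

The adjoints $\Pi_j^\top:\mathbb C\to\mathbb R^N$ are isometries with mutually orthogonal ranges. With $\gamma_j=\sqrt{2N}\,\widehat T(j)$, we have

$$h^k=\sum_{j\in\mathcal J}\Pi_j^\top(\gamma_jz_j^k),\qquad\Pi_j\tilde x^k=\chi_j\gamma_jz_j^k$$

for some $\chi_j\in\mathbb C$. By (30) and the convergence of Riemann sums, $\chi_j\to\chi$ as $N\to\infty$.

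*The problem.* Write $x=((x_j),\tilde x)\in\mathbb C^{\mathcal J}\times\mathbb R^N$. Take $\mathcal X=\mathbb C^{\mathcal J}\times\mathbb R^N_+$, $\mathcal Y=\mathbb C^{\mathcal J}$, $b=0$ and

$$g(x)=\Big((\ell\,\Pi_j\tilde x)_j,\ C\mathbf 1-\ell\sum_j\Pi_j^\top x_j\Big),\qquad B^\top y=\Big((|s_j|y_j)_j,\ \sum_j\Pi_j^\top(a_jy_j)\Big),$$

where $C>0$ and

$$a_j=-\frac{\bar z_js_j}{|s_j|}\left(\frac{2-\alpha}{\ell\chi_j}+(1-\alpha)\ell\right).$$

The linear part of $g$ is skew and has norm $\ell$, and $u^*=0$ is a solution. By (28), we can fix $N$ so large that $\|B\|^2=\max_j(|s_j|^2+|a_j|^2)\le a^2$.

*The orbit.* Let the last component of $x^k$ be $\tilde x^k$, let that of $p^k$ be $0$, and put

$$p_j^k=\frac{\ell\chi_j\gamma_j}{(2-\alpha)s_j}z_j^{k+1},\qquad x_j^k=\bar z_j(1+s_j)p_j^k,\qquad y_j^k=-\frac{|s_j|}{s_j}p_j^k.$$

Then $\dot y=w=-Bp$. Using $z_j=1+\alpha s_j$ and (25), we find

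$$\begin{aligned}
x_j-p_j&=(1-\alpha)\bar z_js_jp_j,&\qquad g(x)_j=e_j&=(2-\alpha)\bar z_js_jp_j,\\
(B^\top y)_j&=\bar z_js_jp_j,&(B^\top w)_j&=\bar z_js_j^2p_j.
\end{aligned}$$

Substitution into (7) and (9) gives $\xi_j=\nu_j=0$, as required in the free coordinates.

For large $C$, the last component of $x^k-g(x^k)+B^\top y^k$ has negative entries for all $k$, so its projection is indeed $0$. By the choice of $a_j$, the last component of $e+B^\top w$ is

$$-\sum_j\Pi_j^\top\Big(\big((1-\alpha)\ell\bar z_js_j+a_j|s_j|\big)p_j^k\Big)=\sum_j\Pi_j^\top(\gamma_jz_j^k)=h^k.$$

Step 2 of Algorithm 3.1 therefore reads $\tilde x^{k+1}=((1-\alpha)\tilde x^k+\alpha h^k)_+$, which holds by (29). So we have a nonconstant periodic orbit.

For Algorithm 3.2, omit the positive parts in (29) and (30). Then $\chi_j\to1\ge\chi$, and the same construction applies.

In both cases $x^k$ and $p^k$ are bounded. We can therefore replace each free real coordinate by a half-line $[-R,\infty)$, with $R$ large, without changing the orbit or losing the solution $0$. A translation then gives $\mathcal X=\mathbb R^n_+$. ∎

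We can now answer the question of Section 1.

**Theorem 4.3.** Let $L,M>0$.

(a) A number $\beta>0$ is admissible for Algorithm 3.1 if and only if

$$\beta<\frac2{L+\sqrt{L^2+M^2}}.$$

(b) For Algorithm 3.2, $\beta$ is admissible if $12\beta L+\frac14\beta^4L^2M^2<1$, and is not admissible if $\beta^2L(M-L)>2$. The supremum $\beta_{\rm free}$ of the admissible values satisfies

$$\beta_{\rm free}\sqrt{LM}\to\sqrt2\qquad\text{as }M/L\to\infty.$$

(c) For Algorithm 3.1 on the problems where $\mathcal X$ is a box, $\beta$ is admissible if $12\beta L+\frac12\beta^4L^2M^2<1$, and is not admissible if $\beta^2L(M-L)>2$. The supremum $\beta_{\rm box}$ of the admissible values satisfies

$$2^{1/4}-o(1)\le\beta_{\rm box}\sqrt{LM}\le2^{1/2}+o(1)\qquad\text{as }M/L\to\infty.$$

**Proof.** The inequality in (a) is equivalent to $\ell+a^2/4<1$, so it is sufficient by Lemma 3.1. Suppose that it fails. Decreasing $L$ only shrinks the class of problems, so we may assume that $0<\ell<1$ and $a^2\ge4(1-\ell)$. Since $\sigma<1$, Theorem 4.1 excludes every $\alpha<2$. Example 4.1 excludes every $\alpha\ge2$.

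The sufficient conditions in (b) and (c) imply (22) for small $\alpha$. If $\beta^2L(M-L)>2$, then $\ell a>2+\ell^2$, and Theorem 4.2 excludes every $\alpha\le1$. In this case $a>2\sqrt2$, so Example 4.1 excludes every $\alpha>1$. The asymptotic statements follow by substituting $\beta=t/\sqrt{LM}$ into these conditions. ∎

Table 1 evaluates the bounds of Theorem 4.3 for $L=1$.

*Table 1: Values of $\beta$ for $L=1$.*

| $M$ | Threshold in (a), rounded | Admissible in (b) | Admissible in (c) | Not admissible in (b) or (c) |
|---|---|---|---|---|
| $10^2$ | $0.0198$ | $0.076$ | $0.072$ | $0.143$ |
| $10^4$ | $0.0002$ | $0.0135$ | $0.0114$ | $0.0142$ |
| $10^6$ | $0.000002$ | $0.00140$ | $0.00118$ | $0.00142$ |

## 5 Conclusions

For $L>0$, constant step lengths and arbitrary closed convex sets, the contraction condition (4) gives the exact worst-case range of the projected method. If the final projection is removed, or if $\mathcal X$ is a box, the range grows from order $1/M$ to order $1/\sqrt{LM}$ as $M/L\to\infty$. The asymptotic constant is $\sqrt2$ without the projection. For boxes, we have only located it between $2^{1/4}$ and $2^{1/2}$.

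These results concern convergence, not speed. Example 4.1 shows that a large $\beta M$ forces $\alpha=O((\beta M)^{-2})$, and we claim no improvement in iteration complexity. Our periodic examples depend on $\alpha$, so they do not exclude step lengths that are chosen adaptively or separately for each problem.
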